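# Phase transitions in multi-way contingency tables with general plane-sum margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large contingency table with fixed margins is often approximated by its typical table, the expected table of the maximum-likelihood geometric model. For one special family of $n\times n\times n$ margins, Alexandr et al. (2024) showed that the corner entry of the typical table jumps from order $1$ to order $n^2$ at an explicit threshold.

This paper determines the phase diagram for $d$-way tables, for every $d\ge2$ and all margins whose slice averages are bounded away from zero and infinity. One number decides whether the typical table stays bounded. When it does not, there is a level in each direction, and every slice deposits its excess over that level in a small common core. We prove the same statements for a uniformly random table, by a transference theorem that needs no tameness assumption. We also determine the critical window of the original three-way family.

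## 1 Introduction

The one-dimensional margins of a table are the sufficient statistics of the model of independence, and the tables sharing them form a fiber. The uniform distribution on the fiber underlies the conditional volume test of Diaconis and Efron (1985). It is obtained by conditioning independent geometric variables on the margins, and the maximum-likelihood means of these variables form the *typical table* $Z$ (Barvinok, 2010; Barvinok and Hartigan, 2010). For which margins does $Z$ have very large entries, and does a uniformly random table $X$ have them too?

We answer both questions whenever every slice sum is comparable to the number of cells in the slice. The margins need no symmetry or block structure.

Section 2 reviews earlier work. Section 3 gives a necessary and sufficient condition for $Z$ to be bounded, and describes $Z$ below, at and above the threshold (Theorem 1). Section 4 carries this description over to $X$ (Theorems 2 and 3). Section 5 returns to three-way tables, where we find a second transition and resolve the critical window (Theorem 4). Section 6 lists some remaining questions.

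## 2 Known phase transitions

### 2.1 2-way tables

Barvinok (2010) noticed that one heavy row and one heavy column can force an entry of $Z$ to grow linearly. Dittmer, Lyu and Pak (2020) found the threshold for margins with two values and $\lfloor n^{\gamma}\rfloor$ heavy rows and columns. For $1/2<\gamma<1$ they also obtained the law of the corner entry of $X$. Their Remark 4.4 anticipates multi-way analogues without proof.

Lyu and Mukherjee (2024) developed a limit theory for general two-way margins that are *tame*, meaning that the entries of $Z$ stay away from $0$ and $\infty$. They also found the sharp condition on the range of the margins that guarantees tameness, improving a bound of Barvinok, Luria, Samorodnitsky and Yong (2010). This is a worst-case condition over all margins in a given range, and their limit theory does not cover margins that are not tame.

Zhang and Garlaschelli (2020) interpret the corresponding effect in weighted networks as Bose–Einstein condensation. Singular parts of entropy maximizers also appear in Borwein and Lewis (1993).

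### 2.2 The 3-way Barvinok margin

Alexandr et al. (2024, Theorem 4) consider $n\times n\times n$ tables with plane sums
$$(Bn^2,n^2,\dots,n^2)\quad\text{in each direction.}\tag{1}$$
Let $B_c=1/(2^{2/3}-1)$. They compute the asymptotics of $Z$ for fixed $B\ne B_c$. The entry $Z_{111}$ is bounded for $B<B_c$ and equals $(B-B_c)n^2+O(n)$ for $B>B_c$.

Their Problem 2 asks for a characterization of all phase transitions of typical tables. Their Problem 3 asks for the transition in uniformly random multi-way tables. Theorems 1 and 3 answer these for the class of margins defined next.

## 3 $d$-way tables with plane-sum margins

### 3.1 The geometric model of independence

Fix $d\ge2$ and $0<\delta<1$, and put $J=[\delta,1/\delta]$. The set of cells is $I=[n_1]\times\dots\times[n_d]$, and $N=|I|$. The *slices* are the sets $S^k_j=\{i\in I:i_k=j\}$, and $m$ is the size of the smallest slice. We write $\langle F\rangle_S$ for the average of $F$ over $S$, and $\langle F\rangle=\langle F\rangle_I$.

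A *margin* $r$ prescribes the average $r_S=r^k_j$ of a table over each slice $S=S^k_j$. The mean $\bar r$ of $(r^k_j)_j$ must be the same for all $k$. **Throughout, we assume that every $r^k_j$ lies in $J$.** For a cell $i$, put $r_i=(r^1_{i_1},\dots,r^d_{i_d})$. Minima and inequalities between vectors are coordinatewise. Unless stated otherwise, the positive constants $c,C$ depend only on $d$ and $\delta$.

Define
$$f(s)=(s+1)\log(s+1)-s\log s,\qquad \phi(s)=\frac{s}{1+s},\qquad h(y)=\frac{y}{1-y},$$
with $h(y)=\infty$ for $y\ge1$. The typical table $Z$ is the unique maximizer of $\sum_if(Z_i)$ over nonnegative real tables with margin $r$. The table $\prod_kr^k_{i_k}/\bar r^{\,d-1}$ is positive and feasible, and $f'(0+)=\infty$, so $Z$ is positive. As $f'=-\log\phi$, Lagrange multipliers give
$$Z_i=h(q_i),\qquad q_i=\prod_{k=1}^dx^k_{i_k}\in(0,1),\qquad x^k_j>0.$$
Together with the margin constraints, these are the likelihood equations for independent geometric entries with $\mathbb P(Y_i\ge a)=q_i^a$.

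**Lemma 1.** There are increasing functions $g_k$ on $(0,\infty)$ with $x^k_j=g_k(r^k_j)$ and $(\log g_k)'\le(\log\phi)'$. If all $r^k_j$ lie in $[s,t]$, then
$$\max_iq_i\le\phi(t)^d/\phi(s)^{d-1}.$$

*Proof.* Let $g_k$ be the inverse of $G(y)=\langle h(y\prod_{l\ne k}x^l_{i_l})\rangle$. The margin constraints say that $x^k_j=g_k(r^k_j)$. Since $yh'(y)=h(y)+h(y)^2$, Jensen's inequality gives $yG'\ge G+G^2$. This is the derivative bound.

Each slice $S^1_j$ contains a cell with $q\le\phi(t)$. Changing any one of the other $d-1$ coordinates multiplies $q$ by at most $\phi(t)/\phi(s)$. ∎

For $d=3$ and $s=1$, the bound is below $1$ exactly when $t<B_c$. So the family (1) is extremal: for fixed $B<B_c$, all margins with values in $[1,B]$ have uniformly bounded typical tables.

### 3.2 The limiting maximum likelihood problem

Consider a sequence of margins, with the index suppressed. We say that it *converges to $(\rho,b)$* if, for each $k$, the empirical distribution of $(r^k_j)_j$ converges weakly to $\rho_k$ and $\max_jr^k_j\to b_k$. Every sequence has a convergent subsequence. The number $b_k$ may lie above the support of $\rho_k$, as happens in (1).

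Let $\rho=\bigotimes_k\rho_k$ and $\rho_{-k}=\bigotimes_{l\ne k}\rho_l$. The limiting problem is
$$\text{maximize }\int f(w)\,d\rho\ \text{ over }w\ge0\text{ with }\int w\,d\rho_{-k}=s_k\ \text{ for all }k\text{ and }\rho_k\text{-a.e. }s_k.\tag{2}$$
Lemma 2 shows that its solution is unique and has the form $w(s)=h(\prod_k\zeta_k(s_k))$, with $\zeta_k$ positive and continuous on $J$. Given such factors, put
$$G_k(y)=\int h\Big(y\prod_{l\ne k}\zeta_l(s_l)\Big)\,d\rho_{-k},\qquad y_k=\prod_{l\ne k}\|\zeta_l\|_{L^\infty(\rho_l)}^{-1}.\tag{3}$$
On $[0,y_k]$ the function $G_k$ increases strictly and continuously from $0$ to $\sigma_k:=G_k(y_k)\in(0,\infty]$. It is infinite beyond $y_k$. For nonnegative arguments, define
$$\xi_k(s)=G_k^{-1}(s\wedge\sigma_k),\qquad \Lambda(s_1,\dots,s_d)=\prod_k\xi_k(s_k).$$
Each $\xi_k$ is continuous, strictly increasing up to $\sigma_k$, and constant afterwards. Rescaling the $\zeta_k$ by constants with product one changes neither $\sigma_k$ nor $\Lambda$. So both depend on $\rho$ alone.

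**Lemma 2.** Suppose the margins converge to $(\rho,b)$. Then (2) has a unique solution up to null sets, and it has the form above. Moreover, every subsequence has a further subsequence and a vector $0<\lambda\le b\wedge\sigma$ such that
$$\max_i|q_i-\Lambda(r_i\wedge\lambda)|\to0,\qquad \int h(\Lambda(s\wedge\lambda))\,d\rho_{-k}=s_k\wedge\lambda_k\quad\text{for all }k\text{ and }s_k>0.\tag{4}$$
Either $\Lambda(\lambda)=1$, or else $\lambda=b$ and $\Lambda(b)<1$.

*Proof.* Scale the factors so that $\max_jx^k_j=(\max q)^{1/d}\in[\phi(\delta),1]$ for all $k$. By Lemma 1 and the Arzelà–Ascoli theorem, along a further subsequence $g_k\to\zeta_k$ uniformly on $J$. The limits are positive, continuous and nondecreasing. Put $\beta_k=\zeta_k(b_k)$, so that $\prod_k\beta_k\le1$, and define $G_k$ by (3).

For $s\in[\delta,b_k]$ we have
$$s=\Big\langle h\Big(g_k(s)\prod_{l\ne k}g_l(r^l_{i_l})\Big)\Big\rangle .$$
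Truncating $h$, passing to the limit and removing the truncation gives $G_k(\zeta_k(s))\le s$. Equality holds if $\zeta_k(s)\prod_{l\ne k}\beta_l<1$, because the summands are then uniformly bounded.

Put $\lambda_k=G_k(\beta_k)\le b_k\wedge\sigma_k$. If $\zeta_k(s)<\beta_k$, then $s=G_k(\zeta_k(s))<\lambda_k$. If $\zeta_k(s)=\beta_k$, then $\lambda_k\le s$. In both cases
$$G_k(\zeta_k(s))=s\wedge\lambda_k,\qquad\text{that is,}\qquad\zeta_k(s)=\xi_k(s\wedge\lambda_k).$$
This gives (4) and $\Lambda(\lambda)=\prod_k\beta_k$. If this product is below $1$, the equality case at $s=b_k$ gives $\lambda=b$.

It remains to show that $w=h(\prod_k\zeta_k)$ solves (2). Its marginals are $s_k\wedge\lambda_k$, so
$$\int(s-\lambda_k)_+\,d\rho_k=\lim\bar r-\int w\,d\rho$$
does not depend on $k$. If this number were positive, then $\Lambda(\lambda)=1$, and $w$ would be infinite on the set $\{s>\lambda\}$ of positive measure. But $w$ is integrable. Hence $w$ is feasible.

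Since $f'(w)=-\sum_k\log\zeta_k(s_k)$, every feasible $w'$ satisfies $\int f'(w)(w'-w)\,d\rho=0$. By strict concavity, $w$ is the unique maximizer. ∎

### 3.3 Sharp phase transition in the typical table

To locate the excess mass, we cut the same amount off the top of all $d$ margins. Let
$$T_k(L)=\frac1{n_k}\sum_j(r^k_j-L)_+ .$$
This function decreases strictly from $\bar r$ to $0$ on $[0,\max_jr^k_j]$. Let $L_k(t)$ be its inverse there, and set
$$t_*=\min\{t\in[0,\bar r]:\Lambda(L_1(t),\dots,L_d(t))\le1\},\qquad \ell_k=\lim\,(L_k(t_*)\wedge\sigma_k).\tag{5}$$
We call $\ell_1,\dots,\ell_d$ the *levels*. We assume that these limits exist, which can always be arranged by passing to a subsequence. For $\eta>0$, the *core* is
$$\mathcal C_\eta=\{i\in I: r^k_{i_k}\ge\ell_k-\eta\ \text{ for all }k\}.$$

**Theorem 1.** Suppose the margins converge to $(\rho,b)$ and have levels $\ell$. Then, uniformly over the cells,
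$$\frac{Z_i}{1+Z_i}=\Lambda(r_i\wedge\ell)+o(1).$$

**(i)** (Subcritical regime) If $\Lambda(b)<1$, then $\ell=b$, the table $Z$ is bounded, and $Z_i=h(\Lambda(r_i))+o(1)$ uniformly.

**(ii)** (Critical and supercritical regimes) If $\Lambda(b)\ge1$, then $\Lambda(\ell)=1$ and $\max_iZ_i\to\infty$. For each $\eta>0$, the table $Z$ is bounded outside $\mathcal C_\eta$. The core takes up a vanishing fraction of every slice and carries the excess of that slice over its level:
$$\lim_{\eta\to0}\ \limsup\ \max_{k,j}\Big(\langle\mathbf 1_{\mathcal C_\eta}\rangle_{S^k_j}+\big|\langle Z\mathbf 1_{\mathcal C_\eta}\rangle_{S^k_j}-(r^k_j-\ell_k)_+\big|\Big)=0.\tag{6}$$

*Proof.* We work along a subsequence from Lemma 2 and show that $\lambda=\ell$. The limiting bounds below depend only on $\rho$ and $\lambda$, so they will then hold along the whole sequence.

If $\lambda=b$ and $\Lambda(b)<1$, then eventually $t_*=0$. Hence $\ell=b\wedge\sigma=\lambda$, and (i) follows from (4). From now on assume $\Lambda(\lambda)=1$. Then $\Lambda(b)\ge1$ and $\max q\to1$.

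*Step 1: statement (ii) holds with $\lambda$ in place of $\ell$.* Let $w(s)=h(\Lambda(s\wedge\lambda))$. Since $\xi_k$ is strictly increasing on $[0,\lambda_k]$, the function $w$ is bounded on the set where $s_k\le\lambda_k-\eta$ for some $k$. By (4), $Z_i=w(r_i)+o(1)$ uniformly when $r_i$ is in this set.

The function $w|_{s_k=\lambda_k}$ is $\rho_{-k}$-integrable by (4), and it is infinite on $\{s_l\ge\lambda_l\text{ for all }l\ne k\}$. So this set is null. By weak convergence, this settles the first term of (6). It also shows that
$$\psi(\eta):=\max_k\int w|_{s_k=\lambda_k}\,\mathbf 1\{s_l\ge\lambda_l-2\eta\text{ for all }l\ne k\}\,d\rho_{-k}\longrightarrow0\quad(\eta\to0).$$

Choose a continuous $\chi_\eta$ with $\mathbf 1_{\{s\ge\lambda-\eta\}}\le\chi_\eta\le\mathbf 1_{\{s\ge\lambda-2\eta\}}$. The function $w(1-\chi_\eta)$, taken to be zero where $\chi_\eta=1$, is uniformly continuous on $J^d$. Hence, uniformly in $j$,
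$$\big\langle Z_i(1-\chi_\eta(r_i))\big\rangle_{S^k_j}=\int w(1-\chi_\eta)\,d\rho_{-k}\Big|_{s_k=r^k_j}+o(1).$$
By (4), the integral is within $\psi(\eta)$ of $r^k_j\wedge\lambda_k$. Subtracting from $\langle Z\rangle_{S^k_j}=r^k_j$ and using $\chi_{\eta/2}(r_i)\le\mathbf 1_{\mathcal C_\eta}(i)\le\chi_\eta(r_i)$ gives (6).

*Step 2: the excesses balance.* Fix a small $a>0$. Choose $\eta\le a$ so that the maximum in (6) is eventually below $a$. Slices with $r^k_j<\lambda_k-\eta$ miss the core, so
$$(r^k_j-\lambda_k-a)_+\le\langle Z\mathbf 1_{\mathcal C_\eta}\rangle_{S^k_j}\le(r^k_j-\lambda_k+2a)_+ .$$
The average of the middle term over $j$ does not depend on $k$. Therefore, eventually,
$$T_k(\lambda_k+a)\le T_l(\lambda_l-2a)\quad\text{for all }k,l.\tag{7}$$

*Step 3: $\lambda=\ell$.* Pass to a subsequence along which $L_k(t_*)\to L^\infty_k$ for all $k$. Since $\Lambda(b)\ge1$, continuity gives $\Lambda(L^\infty)=1=\Lambda(\lambda)$.

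Suppose $L^\infty_l<\lambda_l$ for some $l$. Then $\xi_l(L_l^\infty)<\xi_l(\lambda_l)$, so $L^\infty_k>\lambda_k$ for some $k$. For small $a$, (7) eventually yields the contradiction
$$t_*=T_k(L_k(t_*))\le T_k(\lambda_k+a)\le T_l(\lambda_l-2a)<T_l(L_l(t_*))=t_* .$$
Hence $L^\infty\ge\lambda$, and so $\xi_k(L^\infty_k)=\xi_k(\lambda_k)$ for all $k$. Applying $G_k$ gives $\ell_k=L_k^\infty\wedge\sigma_k=\lambda_k$. ∎

## 4 Uniform distribution on the fiber

Now let all slice sums be integers, and let $X$ be uniform on the set $\mathcal T(r)$ of nonnegative integer tables with margin $r$. In this section we set
$$\varepsilon=m^{-1/100}\quad\text{and assume}\quad\log N\le1/\varepsilon,\tag{8}$$
with $m$ sufficiently large. This covers large cubical tables and also very unequal formats. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O_A(N^{-A})$ for every $A$. By (8), a failure probability of $N^Ce^{-c/\varepsilon^2}$ is small enough.

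The transference arguments in Section 2.1 start from a lower bound on the probability that the geometric table lands in the fiber. We argue differently: we read a rank-one table off the support of $X$ and show that it nearly solves the likelihood equations. The tools are switchings (McKay, 1981) by zero-margin moves (Diaconis and Sturmfels, 1998), and Chatterjee's (2007) method of deriving concentration from Stein identities.

### 4.1 Moves that raise one entry

Let $p_S$ be the fraction of nonzero entries of a table in $S$, and define
$$U_i=\prod_kp_{S^k_{i_k}},\qquad V=p_I^{\,d-1},\qquad \hat q_i=\frac{U_i}{\max(V,\max_{i'}U_{i'})}.$$
The table $\hat q$ has rank one and entries in $[0,1]$.

Fix a cell $i$, and choose cells $u^k\in S^k_{i_k}$, $k\in[d]$, uniformly and independently. Define cells $v^1,\dots,v^{d-1}$ by $v^t_k=u^{k+t}_k$, with upper indices of $u$ taken modulo $d$. Each free coordinate of the $u^k$ is used once, so the $v^t$ are independent and uniform in $I$. Writing $\mathbf e_i$ for the unit tables, the *move at $i$*
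$$M=\mathbf e_i+\sum_{t=1}^{d-1}\mathbf e_{v^t}-\sum_{k=1}^d\mathbf e_{u^k}$$
has zero margins.

Call the move *proper* if its $2d$ cells are distinct. Any two of them coincide with probability at most $1/m$. For the pair $u^k,v^t$, this holds because they share one coordinate and are otherwise independent. Likewise, each $u^k$ or $v^t$ equals a given cell with probability at most $1/m$. A move changes every $p_S$, every $U_{i'}$ and $V$ by $O(1/m)$.

**Lemma 3.** Let $\Gamma\subset I\setminus\{i\}$. Let $H,H^*$ be functions on $\mathcal T(r)$ with $|H|\le H^*$. Suppose that $|H(x+M)-H(x)|\le H^*(x)/m$ whenever $M$ is a proper move at $i$ avoiding $\Gamma$ and $x,x+M\in\mathcal T(r)$. Put $C_\Gamma=C(1+|\Gamma|)$. Then, for integers $a\ge1$,
$$\big|\mathbb E\big[H(V\mathbf 1_{X_i=a}-U_i\mathbf 1_{X_i=a-1})\big]\big|\le\tfrac{C_\Gamma}m\,\mathbb E[H^*;X_i\in\{a-1,a\}],\tag{9}$$
$$\big|\mathbb E\big[H(V\mathbf 1_{X_i\ge a}-U_i\mathbf 1_{X_i\ge a-1})\big]\big|\le\tfrac{C_\Gamma}m\,\mathbb E[H^*;X_i\ge a-1],\tag{10}$$
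$$\big|\mathbb E\big[H(VX_i-U_i(X_i+1))\big]\big|\le\tfrac{C_\Gamma}m\,\mathbb E[H^*(1+X_i)].\tag{11}$$

*Proof.* For a proper move, $x\mapsto x+M$ is a bijection between the two events in the identity
$$\mathbb E[H(X+M);\,X_i=a-1,\ \text{all }X_{u^k}\ge1]=\mathbb E[H(X);\,X_i=a,\ \text{all }X_{v^t}\ge1].$$
For moves avoiding $\Gamma$, replace $H(X+M)$ by $H(X)$ at a cost of $H^*/m$. Then average over all moves. Those that are improper or meet $\Gamma$ have probability at most $C_\Gamma/m$. Given $X$, all $u^k$ are occupied with probability $U_i$, and all $v^t$ are occupied with probability $V$. This proves (9). Summing (9) gives (10), and summing it with weights $a$ gives (11). ∎

### 4.2 Likelihood equations for the support

We use the two scales $\tau\in\{\varepsilon^2,\varepsilon^8\}$. For each, let $K=\lceil\varepsilon^{-2}/\tau\rceil$ and $h_K(y)=y+y^2+\dots+y^K$.

**Lemma 4.** Fix $D\subset I$. W.o.p., $V\ge c$ and $\hat q_i=U_i/V+O(\varepsilon^{40})$ for all $i$, and at both scales:

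(a) if $X_i>K$, then $\hat q_i\ge1-C\tau$;

(b) $|\langle(X\wedge K-h_K(\hat q))\mathbf 1_D\rangle_S|\le C\varepsilon^{20}$ for every slice $S$.

*Proof.* We use Lemma 3 with $\Gamma=\emptyset$.

*Step 1: the support is large.* By Hoeffding's inequality, a table of independent Bernoulli$(\delta/2)$ entries has all slice averages at most $\delta$ with probability at least $1/2$. Each outcome has probability at most $e^{-\delta N/2}$. So there are at least $\frac12e^{\delta N/2}$ such $0/1$ tables.

Each can be completed to an element of $\mathcal T(r)$. Repeatedly choose a deficient slice in every direction, and raise their common cell until one of them is full. This changes at most $\sum_kn_k\le dN/m$ cells, so a given completion arises at most $e^{o(N)}$ times. Thus $|\mathcal T(r)|\ge e^{\delta N/3}$.

At most $\sum_{s\le\gamma N}\binom Ns\binom{\lfloor N/\delta\rfloor}s$ tables have $p_I\le\gamma$. For a small constant $\gamma$ this is at most $e^{\delta N/6}$. So $V\ge\gamma^{d-1}$ w.o.p.

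*Step 2: $U_i\le V+\varepsilon^{40}$ w.o.p.* Let $R=U_i-V$ and $0\le\theta\le m$. Use (10) with $a=1$, $H=e^{\theta R}$ and $H^*=C(1+\theta)H$. Since $R\le U_i-V\mathbf 1_{X_i\ge1}$, we get
$$\mathbb E[Re^{\theta R}]\le C(1+\theta)m^{-1}\,\mathbb Ee^{\theta R}.$$
Integration gives $\log\mathbb Ee^{\theta R}\le C(\theta+\theta^2)/m$. Now apply Markov's inequality with $\theta=\varepsilon^{-45}$. With Step 1, this gives the estimate for $\hat q$.

*Step 3: large entries.* In this step allow any $\tau\in[m^{-1/2},1]$ and any integer $K\ge1$. Put
$$H=\exp\big(-\theta(\tau-V+U_i)_+\big),\qquad\theta=c\tau m,\qquad\Phi(a)=\mathbb E[VH;X_i\ge a].$$
Take $H^*=C(1+\theta)H$. If $c$ is small, (10) gives
$$\Phi(a)\le\mathbb E[(U_i+\tau/4)H;X_i\ge a-1].$$
Where $V-U_i\ge\tau/2$, we have $U_i+\tau/4\le(1-\tau/4)V$. Elsewhere $H\le e^{-\theta\tau/2}$. Hence $\Phi(a)\le(1-\tau/4)\Phi(a-1)+2e^{-\theta\tau/2}$. Since $VH\ge\tau$ when $V-U_i\ge\tau$, iteration gives
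$$\mathbb P(X_i\ge K,\ V-U_i\ge\tau)\le\tau^{-1}e^{-K\tau/4}+8\tau^{-2}e^{-c\tau^2m/2}.\tag{12}$$
At our two scales this proves (a).

*Step 4: slice averages.* Let $\tilde q_i=\min\{1,U_i/\max(V,\gamma^{d-1})\}$. A move changes $\tilde q_i$ by $O(1/m)$. For a slice $S$ and integers $1\le a\le K$ and $0\le e<K$, put
$$R=\big\langle\mathbf 1_D\,\tilde q^{\,e}\,(V\mathbf 1_{X\ge a}-U\mathbf 1_{X\ge a-1})\big\rangle_S .$$
A move changes $R$ by $O(K/m)$. For $|\theta|\le m/K$, apply (10) at each $i\in S\cap D$ with $H=\tilde q_i^{\,e}\exp(\theta R)$ and $H^*=CK(1+|\theta|)\exp(\theta R)$. Averaging gives
$$|\mathbb E[R\exp(\theta R)]|\le CK(1+|\theta|)m^{-1}\,\mathbb E\exp(\theta R).$$
Here $K/m\le2\varepsilon^{90}$. As in Step 2, the choices $\theta=\pm\varepsilon^{-45}$ show that $|R|\le\varepsilon^{40}$ w.o.p., simultaneously for all $S,a,e$.

W.o.p. the tables $\tilde q$, $\hat q$ and $U/V$ differ by $O(\varepsilon^{40})$. So (b) follows from the telescoping identity
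$$X\wedge K-h_K(\tilde q)=\sum_{a'=1}^K\sum_{a=1}^{a'}\tilde q^{\,a'-a}\big(\mathbf 1_{X\ge a}-\tilde q\,\mathbf 1_{X\ge a-1}\big),$$
because $h_K$ is $K^2$-Lipschitz on $[0,1]$ and $K^2\varepsilon^{40}\le4\varepsilon^{20}$. ∎

### 4.3 Stability of the likelihood equations

Call a rank-one table $q$ with entries in $[0,1]$ an *approximate solution* if, at each of the two scales, there is a table $W\ge0$ such that
$$W_i>0\ \Rightarrow\ q_i\ge1-C\tau,\qquad\quad|\langle h_K(q)+W\rangle_S-r_S|\le C\tau\quad\text{for every slice }S.\tag{13}$$

The maximum-likelihood table $q$ is one, with $W=(Z-h_K(q))\mathbf 1_{q\ge1-\tau}$. Indeed, the omitted terms are at most $\tau^{-1}e^{-K\tau}\le\tau$. By Lemma 4 with $D=I$, the table $\hat q$ is one w.o.p., with $W=(X-K)_+$.

The next lemma takes the place of tameness.

**Lemma 5.** Any two approximate solutions $q,q'$ satisfy $\max_i|q_i-q_i'|\le C\varepsilon$.

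*Proof.* Write $q_i=\prod_kx^k_{i_k}$ with nonnegative factors, and let $\bar x_k=\max_jx^k_j$. Use primes for the objects belonging to $q'$.

Every slice contains a cell with $q_i\ge c$. Indeed, either $W$ is nonzero on the slice, or $h_K(q)$ has average at least $\delta/2$ there. Since $\max q\le1$, we have
$$x^k_{i_k}/\bar x_k\ge q_i.\tag{14}$$
Hence $x^k_j/\bar x_k\ge c$ for all $k,j$, and $\min q\ge c^{d+1}$. The same holds for $q'$.

Let $\Delta_k(j)=\log(x'^k_j/x^k_j)$ and $\Delta_i=\log(q'_i/q_i)=\sum_k\Delta_k(i_k)$. Scale the factors so that the $\Delta_k$ have equal means. Then they are bounded, and
$$\sum_k\langle\Delta_k^2\rangle\le\langle\Delta^2\rangle.\tag{15}$$

*Step 1: mean square bound.* Take $\tau=\varepsilon^8$. Multiply the difference of the two equations (13) for $S^k_j$ by $\Delta_k(j)/n_k$, and sum over $k$ and $j$. This gives
$$\big\langle(h_K(q')-h_K(q)+W'-W)\Delta\big\rangle\le C\tau .$$
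We have $(h_K(q')-h_K(q))\Delta\ge(q'-q)\Delta\ge c\Delta^2$. Also $\Delta\ge-C\tau$ on the support of $W'$, $\Delta\le C\tau$ on the support of $W$, and $\langle W\rangle,\langle W'\rangle\le C$. Therefore $\langle\Delta^2\rangle\le C\varepsilon^8$.

*Step 2: one slice.* From now on take $\tau=\varepsilon^2$, so that $K\le2\varepsilon^{-4}$. We claim that
$$\Delta_k(j)\ge\varepsilon\quad\Longrightarrow\quad\langle W\rangle_{S^k_j}>\langle W'\rangle_{S^k_j}.\tag{16}$$
By Step 1, (15) and Chebyshev's inequality, $\Delta\ge\varepsilon/2$ on all but a fraction $C\varepsilon^6$ of the slice. On those cells $h_K(q')-h_K(q)\ge c\varepsilon$, and on the others this difference is at least $-K$. Its average is thus at least $c\varepsilon-C\varepsilon^2$, and (13) gives (16). By symmetry, $\Delta_k(j)\le-\varepsilon$ implies the reverse inequality.

*Step 3: two directions.* Let $\Theta_l=\log(\bar x_l'/\bar x_l)$. By (13) and (14),

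- if $W$ is nonzero on $S^l_j$, then $\Delta_l(j)\le\Theta_l+C\tau$;
- if $W'$ is nonzero on $S^l_j$, then $\Delta_l(j)\ge\Theta_l-C\tau$.

Suppose that $\Delta_k(j_0)\ge3d\varepsilon$. By (16), $W$ is nonzero on $S^k_{j_0}$. Hence $\Theta_k\ge3d\varepsilon-C\tau$ and $\max q\ge1-C\tau$. It follows that $\sum_l\Theta_l=\log(\max q'/\max q)\le C\tau$, so $\Theta_l\le-2\varepsilon$ for some $l$.

Every slice in direction $k$ on which $W'$ is nonzero has $\Delta_k\ge\varepsilon$. Summing (16) over these slices and $S^k_{j_0}$ gives $\langle W\rangle>\langle W'\rangle$. Every slice in direction $l$ on which $W$ is nonzero has $\Delta_l\le-\varepsilon$. Summing the reverse inequality over these gives $\langle W'\rangle\ge\langle W\rangle$, a contradiction.

Exchanging $q$ and $q'$, we conclude that $|\Delta_k(j)|<3d\varepsilon$ for all $k,j$. ∎

### 4.4 Sharp phase transition in the uniform table

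**Theorem 2.** Assume (8), and let $q=Z/(1+Z)$.

**(i)** For every nonnegative integer table $a$ with total $|a|$,
$$\Big|\mathbb P(X\ge a)-\prod_iq_i^{a_i}\Big|\le C|a|\,m^{-1/100}.$$

**(ii)** Fix $z$, and let $D$ be a set of cells on which $Z\le z$. Then w.o.p. $X\le\log^2N$ on $D$, and $|\langle(X-Z)\mathbf 1_D\rangle_S|\le Cm^{-1/100}$ for every slice $S$. Here the constants also depend on $z$.

*Proof.* By Lemmas 4 and 5, w.o.p. both $\hat q$ and $U/V$ equal $q+O(\varepsilon)$. Since $\langle U/V\rangle=p_I$, w.o.p.
$$V=V_0+O(\varepsilon),\qquad U_i=V_0q_i+O(\varepsilon),\qquad\text{where }V_0=\langle q\rangle^{d-1}\ge c.\tag{17}$$

For (i) we may assume $|a|\le1/\varepsilon$. Apply (10) at the value $a_i+1$, with $\Gamma=\operatorname{supp}a\setminus\{i\}$, $H=\mathbf 1\{X\ge a\text{ on }\Gamma\}$ and $H^*=1$. By (17),
$$\mathbb P(X\ge a+\mathbf e_i)=q_i\,\mathbb P(X\ge a)+O(\varepsilon).$$
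Induction on $|a|$ proves (i).

For (ii), (17) shows that w.o.p. $V-U_i\ge V_0/(2+2z)$ on $D$. So (12), with a constant $\tau$, gives $X\le\log^2N\le\varepsilon^{-2}$ on $D$ w.o.p. At the scale $\tau=\varepsilon^2$ we then have $X\wedge K=X$ and $h_K(\hat q)=Z+O(\varepsilon)$ on $D$. Lemma 4(b) finishes the proof. ∎

**Theorem 3.** In the setting of Theorem 1, assume also that the slice sums are integers, that $m\to\infty$, and that (8) holds. Then, uniformly over nonnegative integer tables $a$ of bounded total,
$$\mathbb P(X\ge a)=\prod_i\Lambda(r_i\wedge\ell)^{a_i}+o(1).$$

**(i)** (Subcritical regime) If $\Lambda(b)<1$, then any fixed number of entries of $X$ are asymptotically independent geometric variables with the bounded means $h(\Lambda(r_i))$.

**(ii)** (Critical and supercritical regimes) If $\Lambda(b)\ge1$, then an entry lying in a heaviest slice of every direction tends to infinity in probability. For each $\eta>0$, w.o.p. all entries outside $\mathcal C_\eta$ are at most $\log^2N$. Moreover,
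$$\lim_{\eta\to0}\ \limsup\ \mathbb E\max_{k,j}\big|\langle X\mathbf 1_{\mathcal C_\eta}\rangle_{S^k_j}-(r^k_j-\ell_k)_+\big|=0 .$$

*Proof.* Combine Theorem 1 with Theorem 2(i), and with Theorem 2(ii) for $D=I\setminus\mathcal C_\eta$. For the last assertion, note that $X$ and $Z$ have the same slice averages, and that these are at most $1/\delta$. ∎

## 5 Explicit margins

### 5.1 Examples

If every $\rho_k$ is the point mass at $s_0$, then (2) has the solution $w=s_0$. In this case $\sigma_k=\infty$ and
$$\Lambda(s)=\phi(s_0)^{1-d}\prod_k\phi(s_k).$$

**Example 1.** Let all $n_k=n$. In each direction let $n'$ slices have average $B>s_0$ and the others average $s_0$, where $1\le n'=o(n)$. The threshold is
$$B_c(d,s_0)=\frac1{(1+1/s_0)^{(d-1)/d}-1},$$
and $\ell_k=B\wedge B_c(d,s_0)$. Above the threshold, the core for small $\eta$ is the corner block. By symmetry, both $Z_{1\cdots1}$ and $\mathbb EX_{1\cdots1}$ are then asymptotic to $(B-B_c(d,s_0))(n/n')^{d-1}$. The family (1) is the case $d=3$, $s_0=n'=1$.

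**Example 2** (a second transition). Take $n\times n\times n$ tables whose first planes in the three directions have averages $B,B,A$, with $A,B>1$. Let all other planes have average $1+O(1/n)$, chosen so that the totals agree. For $t=\theta/n$ in (5), the $L_k(t)$ tend to $(B-\theta)\vee1$, $(B-\theta)\vee1$ and $(A-\theta)\vee1$. Theorems 1 and 3 give three phases, both for $Z$ and, in probability, for $X$.

1. If $4\phi(B)^2\phi(A)<1$, the margin is subcritical.
2. If $4\phi(B)^2\phi(A)>1$ and $B<A+\sqrt2$, the core is the cell $(1,1,1)$. Its entry is asymptotic to $\theta n^2$, where $\theta\in(0,A\wedge B-1)$ solves $4\phi(B-\theta)^2\phi(A-\theta)=1$.
3. If $B>A+\sqrt2$, then $\ell=(1+\sqrt2,1+\sqrt2,1)$ and the core is the whole line $(1,1,\cdot)$. The corner entry is asymptotic to $(A-1)n^2$, and the rest of the line carries $(B-A-\sqrt2+o(1))n^2$.

**Example 3** (finite $\sigma_k$). Let $y_1,y_2$ be independent and uniform on $[1/2,1]$, and put $G(y)=\mathbb E\,h(yy_1y_2)$. Then $G(1)<\infty$. Let $d=3$ and let each $\rho_k$ be the law of $G(y_1)$. The function $h(\prod_kG^{-1}(s_k))$ is feasible in (2), so it is optimal by the last paragraph of the proof of Lemma 2. Thus $\Lambda(b)=1$ and $\ell_k=\sigma_k=G(1)$. Here $Z$ is unbounded even if no slice is an outlier.

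### 5.2 The critical window of the 3-way Barvinok margin

Let $o=(1,1,1)$ and $B_c=1/(2^{2/3}-1)$, and define
$$\nu=\frac{B_c(1+B_c)}3,\qquad\kappa=\frac2{2^{1/3}-1}-\frac23B_c(B_c^2+2),\qquad\mu=(B-B_c)n^2-\kappa n .$$

**Theorem 4.** Consider the margin (1), where $B=B(n)$ is bounded, $Bn^2$ is an integer, and $B\ge B_c-O(1/n)$.

**(i)** (Typical table) $Z_o=\frac12\big(\mu+\sqrt{\mu^2+4\nu n^2}\big)+o(n)$.

**(ii)** (Uniform table) The law of $X_o$ is within $o(1)$ in total variation of the law on $\{0,1,2,\dots\}$ with weights proportional to $\exp\big(-(y-\mu)^2/(2\nu n^2)\big)$.

*Proof.* Constants may depend on the bounds on $B$.

(i) As in Alexandr et al. (2024), symmetry lets us write $x^k_1=1/P$ and $x^k_j=1/Q$ for $j\ge2$. The likelihood equations are $F_1(P,Q)=B-Z_o/n^2$ and $F_2(P,Q)=1$, where
$$n^2F_1=\frac{2(n-1)}{P^2Q-1}+\frac{(n-1)^2}{PQ^2-1},\qquad n^2F_2=\frac1{P^2Q-1}+\frac{2(n-1)}{PQ^2-1}+\frac{(n-1)^2}{Q^3-1}.$$
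Let $Q_*>1$ solve $F_2(1,Q_*)=1$. Expanding gives
$$\frac1{Q_*^3-1}=1-\frac{2(B_c-1)}n+O(n^{-2}),\qquad\frac1{Q_*^2-1}=B_c-\frac{2B_c(B_c^2-1)}{3n}+O(n^{-2}).$$
Hence $n^2(B-F_1(1,Q_*))=\mu+O(1)$. A bounded change in $\mu$ affects neither assertion, so we redefine $\mu$ to be this quantity.

By Theorem 1, $(P,Q)\to(1,2^{1/3})$. Near this point, $F_1$ and $F_2$ converge in $C^1$ to $1/(PQ^2-1)$ and $1/(Q^3-1)$. The mean value theorem gives $Q-Q_*=o(P-1)$, and then $(Z_o-\mu)/n^2\sim3\nu(P-1)$. Also $Z_o=1/(P^3-1)\sim1/(3(P-1))$. Thus $Z_o(Z_o-\mu)\sim\nu n^2$, which proves (i).

(ii) Let $q^*$ be the rank-one table with parameters $(1,Q_*)$, and put $Z_i^*=h(q_i^*)$ for $i\ne o$. Let $\pi(y)=\mathbb P(X_o=y)$. The notation $\tilde O$ hides powers of $\log n$.

Fix $y$ with $\pi(y)\ge n^{-11}$. Write $\mathbb E_y$ for expectation given $X_o=y$, and put $t=(y-\mu)/n^2$. Events that hold w.o.p. still do so under this conditioning. By Theorem 2(ii) with $D=I\setminus\{o\}$ and part (i), we have $t=O(n^{-1/50})$, and $X=\tilde O(1)$ off $o$ w.o.p. For every plane $S$,
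$$\sum_{i\in S\setminus\{o\}}(X_i-Z_i^*)=-n^2t\,\mathbf 1_{o\in S}.\tag{18}$$

By (17), all $p_S$ and $p_I$ exceed a constant $c_0$ w.o.p. Define $\Delta_i=\log(U_i/(Vq_i^*))$, with each of these fractions replaced by its maximum with $c_0$. Write $\Delta_i=\sum_k\Delta_k(i_k)$, where the $\Delta_k$ have equal means. These functions are bounded and change by $O(n^{-2})$ under a move.

Let $H$ be any function with these two properties. Apply (11) with $\Gamma=\{o\}$ to $H\mathbf 1_{X_o=y}/\max(V,c_0^2)$, and multiply by $1+Z_i^*$. For $i\ne o$ this gives
$$\mathbb E_y[H(X_i-Z_i^*)]=\mathbb E_y\big[HZ_i^*(1+X_i)(e^{\Delta_i}-1)\big]+\tilde O(n^{-2}).\tag{19}$$
Here $Z_i^*(1+X_i)(e^{\Delta_i}-1)=w_i\Delta_i$, where $w_i\ge c$ always and $w_i=\tilde O(1)$ w.o.p.

*Second moments.* Put $A_j^2=\mathbb E_y\Delta_k(j)^2$. By symmetry this does not depend on $k$, and it equals $A_2^2$ for all $j\ge2$. Sum (19) with $H=\Delta_i$ over $i\ne o$, and with $H=\Delta_1(1)$ over $S^1_1\setminus\{o\}$. By (15), (18) and the Cauchy–Schwarz inequality, we obtain respectively
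$$A_2^2\le C|t|A_1/n+\tilde O(n^{-2}),\qquad A_1^2\le\tilde O\big(|t|A_1+A_1A_2+A_1^2/n+n^{-2}\big).$$
Hence $A_1,A_2=\tilde O(|t|+1/n)$.

*First moments.* Now (19) with $H=\Delta_i$ gives $\mathbb E_y[\Delta_i(X_i-Z_i^*)]=\tilde O(t^2+n^{-2})$. So (19) with $H=1$ becomes
$$\mathbb E_y[X_i-Z_i^*]=Z_i^*(1+Z_i^*)\,\mathbb E_y\Delta_i+\tilde O(t^2+n^{-2}).$$
Average this over $S^1_2$ and over $S^1_1\setminus\{o\}$, using (18). In each plane, the $O(n)$ cells with $i_2=1$ or $i_3=1$ are absorbed in the error. The first average gives $\mathbb E_y\Delta_k(2)=\tilde O(t^2+n^{-2})$. The second gives $3\nu\,\mathbb E_y\Delta_k(1)=-t+\tilde O(t^2+n^{-2})$. Therefore
$$\mathbb E_ye^{\Delta_o}=1-t/\nu+\tilde O(t^2+n^{-2}).$$

*The law of the corner.* Apply (9) at $o$ with $H=1/\max(V,c_0^2)$. Since $q^*_o=1$, for every $y\ge0$ we get
$$\pi(y+1)=\mathbb E[e^{\Delta_o};X_o=y]+O(n^{-2})(\pi(y)+\pi(y+1))+O(n^{-100}).$$
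Let $\mathcal G=\{y:\pi(y)\ge n^{-10}\}$. If $y\ge0$ and $y+1\in\mathcal G$, the last identity forces $\pi(y)\ge n^{-11}$. So whenever $y\ge0$ and one of $y,y+1$ is in $\mathcal G$, we have uniformly
$$\log\frac{\pi(y+1)}{\pi(y)}=-(1+o(1))\frac{y-\mu}{\nu n^2}+\tilde O(n^{-2}).\tag{20}$$

Starting from any point of $\mathcal G$, the function $\pi$ therefore increases as $y$ moves toward $y_0=\lceil\mu_+\rceil$, as long as $|y-\mu|>n$. Note that $y_0=\mu+O(n)$. So the mode is $\mu+O(n)$, and its mass is at least $cn^{-2}$.

Telescoping (20) from the mode shows that, for fixed $A$, the window $\{y\ge0:|y-\mu|\le An\}$ eventually lies in $\mathcal G$. It also shows that on this window $\pi$ is proportional to the stated weights, up to a factor $1+o(1)$. On all of $\mathcal G$, (20) gives $\pi(y)\le C\pi(y_0)e^{-c(y-\mu)^2/n^2}$. The complement of $\mathcal G$ has mass $O(n^{-8})$. Letting $A\to\infty$ proves (ii). ∎

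## 6 Remaining questions

First, the exponent $1/100$ in Theorem 2(i) has not been optimized. For $d=3$ it cannot exceed $1/2$. Indeed, when $\mu=o(n)$, Theorem 4 makes $X_o/n$ asymptotically half-normal, whereas the geometric model predicts an exponential law. Is the true error $|a|m^{-1/2}$, up to logarithms?

Second, Theorem 3 gives the mass that each slice places in the core. How is this mass arranged inside a large core?

Third, our moves preserve only one-dimensional margins. Is there a counterpart of the levels (5) for other hierarchical models, such as three-way tables with fixed line sums?
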